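\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cnd}[thm]{Condition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\bP}{\overline{\mathbb P}}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
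\newcommand{\e}{\varepsilon}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\qv}[1]{\langle #1\rangle}

\title{Long-Term Average Impulse Control of Many Identical Stands under a Binding Harvesting Capacity: A Sharp Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, to second order in $N$, the value of a long-term average impulse control problem in which $N$ identical stands share a capacity of $N/L$ cuts per unit time. The stands are one-dimensional diffusions with independent noises, smooth coefficients, suitable boundary behavior and a unimodal reward rate $r$. The capacity is assumed to be binding or exactly sufficient on average, with an interior $(w,y)$-policy solving the problem in which it is imposed only on average. We prove that imposing it at all times lowers the optimal total reward rate by $(1+o(1))\frac{h(y)-r(y)}{2\pi}\log N$, where $h(y)$ is the reward of the singular policy that reflects one stand at $y$. No admissible policy loses less, even if bursts of $N^{o(1)}$ cuts are allowed. The bound is attained by cutting the largest stand down to $w$ at equally spaced times. Under this rule the long-term mean number of stands above $y$ is $(1+o(1))(\log N)/(4\pi)$, with a constant that does not depend on the model.
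\end{abstract}

\section{Introduction}

This paper studies the long-term average management of a forest whose stands compete for a limited harvesting capacity. The question has an applied and a mathematical origin. In forestry, a rule that is optimal for one stand has to be reconciled with the need for an even flow of work. For deterministic growth this leads to the normal forest; see \citet{MW}. Under random growth the stands mature at irregular times, and an even flow has a price. On the mathematical side, \citet{HSZ} found that the value of their single-stand impulse problem equals the reward of a suboptimal reflection policy. We show that the same reflection policy determines the price of an even flow.

We first describe one stand. Without interventions its state evolves in $\I=(a,b)$ according to
\begin{equation}\label{e:sde}
dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dW(t).
\end{equation}
It earns a running reward at rate $\gamma c(X)$. A cut from level $x$ down to $x'$ earns $p(x-x')-K$, where $p>0$ and $\gamma,K\ge0$. Put $r=\gamma c+p\mu$, and let $h(x)$ be the long-term average reward of reflecting the stand at $x$, with no fixed cost. A $(w,y)$-policy cuts the stand down to $w$ whenever it reaches $y$. Under their conditions, \citet{HSZ} prove that a $(w^*,y^*)$-policy is optimal and that, when $w^*>a$, its value is $F^*=h(w^*)=h(y^*)$.

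Now take $N$ stands $X^1,\dots,X^N$, driven by independent Brownian motions. A policy $R=\{(\tau_j,i_j,w_j)\}$ cuts stand $i_j$ at time $\tau_j$ from its current level $y_j$ down to $w_j$. Its reward is $J(R)=\liminf_{T\to\infty}J_T/T$, where
\[
J_T=\EE\Big[\sum_{i=1}^N\int_0^T\gamma c(X^i(t))\,dt+\sum_{\tau_j\le T}\big(p(y_j-w_j)-K\big)\Big].
\]
Fix a rotation length $L>0$ and put $n=N/L$. The number $\cC[s,t]$ of cuts in any time interval must satisfy
\begin{equation}\label{e:cap}
\cC[s,t]\le n(t-s)+\kappa,\qquad\text{where } 1\le\kappa=\kappa_N=N^{o(1)}.
\end{equation}
The case $\kappa=1$ describes one crew that needs time $1/n$ between cuts. Larger $\kappa$ allows several crews or some slack in the schedule.

Suppose that the capacity is binding or exactly sufficient, in the sense of Condition~\ref{c:bind}. If it is imposed only on the mean rate of cuts, the stands decouple, and each earns the reward $\bar F$ of a $(w,y)$-policy with mean cycle length $L$. Under the regularity and unimodality assumptions of Condition~\ref{c:model}, Theorem~\ref{t:main} shows that the problem with the constraint \eqref{e:cap} has the value
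\[
\sup_RJ(R)=N\bar F-\frac{h(y)-r(y)}{2\pi}\log N+o(\log N),
\]
and that cutting the largest stand at the times $k/n$ attains this expansion.

The size of the loss can be explained informally. The number of stands that mature in a unit of time fluctuates by about $\sqrt N$. But a stand held near $y$ earns $h(y)$, which is exactly the opportunity cost of holding it, so a backlog costs nothing to first order. What remains is a random displacement of the upper edge of the size distribution. Every dyadic time scale between $1/n$ and $1$ contributes equally to its variance, and we prove that no policy can remove these contributions.

The problem is a restless bandit in the sense of \citet{Wh}, and $N\bar F$ is his relaxed bound. For arms with finitely many states, \citet{WW} proved that the index policy loses $o(N)$ if the mean field dynamics have a global attractor. \citet{GGY} showed that the loss is exponentially small at a uniformly attracting, non-singular fixed point, and that it can be of order $\sqrt N$ at a singular one. \citet{H24,H26} obtain exponentially small or bounded total losses with other policies, the former without a global attractor. Indexability for arms with a real state is studied by \citet{NM}. These results do not give the size of the loss for diffusion arms. Here the order is different from all of the above, the constant is exact, and no attractor property is assumed.

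Our policy is related to particle systems in which the extreme particle is removed. Their hydrodynamic limits are treated by \citet{CDGP}, \citet{DFPS} and \citet{At}, and Lemma~\ref{l:couple} is a queueing version of the monotone comparisons in the first two of these works. \citet{VAM} derived an edge variance of order $(\log N)/N$, by linearized fluctuating hydrodynamics, for Brownian particles of which the farthest is reset. The use of reflected heat kernels as test functions follows the work of \citet{DT} and \citet{TT} on the Atlas model. Two further ingredients are needed here: a fluctuation bound that holds for every policy, and sharp second moment bounds over an infinite horizon.

Section~\ref{s:form} states the conditions and the theorem. Section~\ref{s:loss} expresses the loss of a policy through $h$. Section~\ref{s:fluct} describes the distribution of the stands near $y$ under an arbitrary policy. Sections~\ref{s:lower} and~\ref{s:upper} prove the lower and upper bounds, and Section~\ref{s:concl} concludes. Two technical proofs are placed in the appendix.

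We write $\cC(t)=\cC[0,t]$. Constants $C$ may depend on the model and on $L$, but not on $N$, the horizon, the policy or the initial state. Further dependence is shown by subscripts.

\section{Formulation}\label{s:form}

\noindent{\bf\em Dynamics.}
The scale function and speed measure are given by $S'(x)=\exp(-\int^x2\mu/\sigma^2)$ and $dM=2\,dx/(\sigma^2S')$. The generator is $\cA=\frac12\sigma^2\partial_x^2+\mu\partial_x=\frac{d}{dM}\frac{d}{dS}$. We abbreviate $M(x)=M(a,x]$.

\begin{cnd}\label{c:model}
(a) We have $-\infty<a<b\le\infty$. The drift $\mu\in C^1(\I)$ is bounded near $a$, and $0<\sigma\in C^2(\I)$. The diffusion \eqref{e:sde} reaches neither $a$ nor $b$ in finite time, and $S(a,x]=\infty$ and $M(x)<\infty$ for $x\in\I$.

(b) The function $c$ is bounded and continuous. There are $\hat x\le\tilde x$ in $\I$ such that $r$ is strictly increasing on $(a,\hat x)$, constant on $(\hat x,\tilde x)$ and strictly decreasing on $(\tilde x,b)$.
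\end{cnd}

Apart from the smoothness of $\mu$ and $\sigma$, this is implied by the conditions in Section~2 of \citet{HSZ}. Let $\xi$ be a primitive of $S'M$. Then $\cA\xi=1$, and $\xi(x')-\xi(x)$ is the mean passage time from $x$ up to $x'$. As in that paper, $\int_a^x\mu\,dM=1/S'(x)$ and
\begin{equation}\label{e:h}
h(x)=\frac1{M(x)}\int_a^xr\,dM,\qquad \xi'h'=\frac{2(r-h)}{\sigma^2}.
\end{equation}
The $(w,y)$-policy has reward $\big(\int_w^yh\,d\xi-K\big)/(\xi(y)-\xi(w))$.

\medskip
\noindent{\bf\em Capacity and Rewards.}

\begin{cnd}\label{c:bind}
There are $w<y$ in $\I$ such that
\[
h(w)=h(y)=:\lambda,\qquad \xi(y)-\xi(w)=L,\qquad \hat K:=\int_w^y(h-\lambda)\,d\xi\ \ge K .
\]
\end{cnd}

Both conditions are assumed from now on, and $(w,y)$ denotes this pair. Put
\[
\bar F=\lambda+\frac{\hat K-K}{L},\qquad \Theta=h(y)-r(y),\qquad \zeta(x)=\int_x^y\frac{dv}{\sigma(v)}.
\]
We call $\zeta(x)$ the \emph{depth} of $x$. It is negative above $y$.

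The sign of $h'(x)$ is that of $\int_a^x(r(x)-r(v))\,dM(v)$. This function is positive on $(a,\tilde x]$ and strictly decreasing afterwards. By Rolle's theorem it vanishes somewhere in $(w,y)$. Hence $h$ is strictly unimodal, $h'(w)>0>h'(y)$, the constants $\Theta$ and $\hat K$ are positive, and $r$ decreases on $[y,b)$. It follows, using \eqref{e:h} for the second statement, that
\begin{equation}\label{e:shape}
|h(x)-\lambda|\ge C^{-1}\min\{|x-w|,|x-y|,1\},\qquad
\int_y^x(\lambda-h)\,d\xi\sim\Theta\,\zeta(x)^2\ \text{ as }x\to y.
\end{equation}

\begin{defn}[Admissibility]
The initial states are arbitrary points of $\I$, and $W^1,\dots,W^N$ are independent $\{\F_t\}$-Brownian motions. A policy is \emph{admissible} if
\begin{enumerate}
\item[(i)] $\tau_1\le\tau_2\le\cdots$ are stopping times, possibly infinite, that satisfy \eqref{e:cap};
\item[(ii)] $(i_j,w_j)$ is $\F_{\tau_j}$-measurable and $a<w_j<y_j$;
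\item[(iii)] each stand satisfies the transversality condition of \citet{HSZ}:
\[
\lim_{T\to\infty}\limsup_{k\to\infty}T^{-1}\EE\,\xi^-(X^i(T\wedge\varrho^i_k))=0,
\]
where the $\varrho^i_k$ are the exit times of $X^i$ from a sequence of relatively compact intervals increasing to $\I$.
\end{enumerate}
We write $\Loss(R)=N\bar F-J(R)$.
\end{defn}

\begin{defn}[Largest-First Policy]
At each \emph{slot} $t_k=k/n$, $k\ge1$, the policy $R^*$ selects a largest stand. It cuts this stand down to $w$ if it is above $w$, and otherwise skips the slot.
\end{defn}

The admissibility of $R^*$, with $\kappa=1$, is checked in Appendix~\ref{a:adm}.

\begin{thm}\label{t:main}
Assume Conditions \ref{c:model} and \ref{c:bind}, and let $1\le\kappa_N=N^{o(1)}$. As $N\to\infty$,
\[
\inf_{R\ \mathrm{admissible}}\Loss(R)\ \sim\ \Loss(R^*)\ \sim\ \frac{h(y)-r(y)}{2\pi}\log N .
\]
Moreover, under $R^*$,
\[
\limsup_{T\to\infty}\frac1T\int_0^T\EE\,\#\{i:X^i(t)>y\}\,dt\ \sim\ \frac{\log N}{4\pi}.
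\]
\end{thm}

\begin{rem}
The pair $(w,y)$ is optimal for one stand with fixed cost $\hat K$, so $\hat K-K$ is the shadow price of capacity. If $L$ is the optimal mean cycle length $L^*$ for the cost $K$, then $\hat K=K$ and $\bar F=F^*$. For the logistic model $\mu(x)=x(\mu_1-\mu_2x)$, $\sigma(x)=\sigma_0x$ on $(0,\infty)$, with $2\mu_1>\sigma_0^2$, $\mu_2,K>0$ and $\gamma=0$, Condition~\ref{c:model} holds, and Condition~\ref{c:bind} holds exactly when $L\ge L^*$. The fixed cost that makes a level $x$ the optimal threshold is $\int(h-h(x))^+d\xi$. It increases with $x$ beyond the maximizer of $h$, so $R^*$ selects stands in the order of Whittle's index.
\end{rem}

\section{The Loss of a Policy}\label{s:loss}

Let $\triangle_j$ be the symmetric difference of $[w_j,y_j]$ and $[w,y]$, and put
\[
\Lambda_j=\int_{\triangle_j}|h-\lambda|\,d\xi,\qquad
\tilde\Lambda_j=\int_{\triangle_j\cap(a,y]}|h-\lambda|\,d\xi .
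\]
Let $Z^i=\zeta(X^i)$ and $U(t,z)=\#\{i:Z^i(t)<z\}$. Thus $U(t,0)$ counts the stands above $y$.

For a horizon $T$, let $\bP$ be the product of $\PP$ and the uniform distribution of $t$ on $[0,T]$. We write $\bE$ and $\|\cdot\|_q$ for its expectation and norms, and we often omit $t$. Under $R^*$, let $D_k=\min_iZ^i(t_k-)$ and
\[
\cE_+=\bE\,U(0),\qquad \cE_-=\frac1T\sum_{t_k\le T}\EE(D_k^+\wedge1)^2 .
\]

\begin{prop}\label{p:loss}
{\rm(i)} Every admissible policy satisfies
\[
\limsup_{T\to\infty}\frac1T\EE\sum_{\tau_j\le T}\Lambda_j\le\Loss(R),\qquad
\Theta\limsup_{T\to\infty}\bE\,U(0)\le\Loss(R).
\]
{\rm(ii)} For each $\eta>0$ there is $d_\eta>0$ such that
\[
\Loss(R^*)\le\limsup_{T\to\infty}\Big[(\Theta+\eta)(\cE_++\cE_-)+C_\eta\bE\,U(-d_\eta)+\frac{C_\eta}T\sum_{t_k\le T}\PP(D_k>d_\eta)\Big].
\]
\end{prop}

\begin{proof}
(i) We use the impulse reward potential $G$ of \citet{HSZ}, given by
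\[
G'(x)=p+(\lambda-h(x))\xi'(x)=S'(x)\int_a^x(\lambda-\gamma c)\,dM.
\]
It satisfies $\cA G+\gamma c=\lambda$ and $G\ge-C(1+\xi^-)$. Since $h>\lambda$ exactly on $(w,y)$,
\[
G(y_j)-G(w_j)=p(y_j-w_j)-\hat K+\Lambda_j .
\]
It\^o's formula for each stand, localization and transversality give
\[
J_T\le N\lambda T+(\hat K-K)\EE\,\cC(T)-\EE\sum_{\tau_j\le T}\Lambda_j+o(T).
\]
The first claim follows because $\cC(T)\le nT+\kappa$. For the second, replace $G$ by the function $\tilde G$ that equals $G$ on $(a,y]$ and has slope $p$ above $y$. Then $\Lambda_j$ is replaced by $\tilde\Lambda_j\ge0$, and $\cA\tilde G+\gamma c=r\le\lambda-\Theta$ above $y$.

(ii) Take $d_\eta$ small, and let $y_1$ have depth $-d_\eta$. Let $\hat G=\tilde G$ on $(a,y_1]$, and let $\hat G'$ decrease smoothly from $p$ to $0$ on a compact interval above $y_1$ and vanish beyond it. Then $\hat G$ is bounded above, $\hat G'\le\tilde G'$, and
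\[
\cA\hat G+\gamma c\ge\lambda-(\Theta+\eta)\one_{(y,b)}-C_\eta\one_{(y_1,b)}.
\]
It\^o's formula now gives, up to a term that stays bounded as $T\to\infty$,
\[
J_T\ge N\lambda T+(\hat K-K)\EE\,\cC(T)-\EE\sum_{\tau_j\le T}\tilde\Lambda_j-T\big[(\Theta+\eta)\cE_++C_\eta\bE\,U(-d_\eta)\big].
\]
Relative to $N\bar FT$, a slot therefore costs $\hat K-K$ if it is skipped and $\tilde\Lambda_j\le\hat K$ if it is used. When $D_k\le d_\eta$ the slot is used, and $\tilde\Lambda_j\le(\Theta+\eta)(D_k^+)^2$ by \eqref{e:shape}.
\end{proof}

The inequality for $J_T$ in part (i) also shows that $N\bar F$ is the optimal value when only the mean rate of cuts is bounded by $n$.

\section{Fluctuations near the Threshold}\label{s:fluct}

In this section the admissible policy is arbitrary. Between cuts, $dZ^i=\beta(Z^i)\,dt+dB^i$, where $B^i=-W^i$ and $\beta\in C^1$ is defined by $\beta\circ\zeta=\sigma'/2-\mu/\sigma$. Fix $\rho\in(0,1)$ with $-\rho\in\zeta(\I)$ and $4\rho<\zeta(w)$. Put $\e=n^{-1/2}$.

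The $(w,y)$-policy has the stationary law $\nu(dx)=L^{-1}S[x\vee w,y]\,dM(x)$ on $(a,y]$. Let $\bar U(z)=N\nu(\zeta<z)$ and $u=U-\bar U$. On $[0,4\rho]$,
\begin{equation}\label{e:Ubar}
\tfrac12\bar U''-\beta\bar U'=n,\qquad \bar U(0)=\bar U'(0)=0,\qquad \bar U'(z)=2nz(1+O(z)).
\end{equation}

The unused capacity $I(t)=\sup_{s\le t}(ns-\cC(s-))$ is continuous and nondecreasing. By \eqref{e:cap}, the process $Q(t)=\cC(t)-nt+I(t)$ stays in $[0,\kappa]$. Integration by parts gives, for $g$ of bounded variation,
\begin{equation}\label{e:timing}
\int_{[0,t]}g(t-s)\,(n\,ds-d\cC(s))=\int_0^tg(t-s)\,dI(s)+O\big(\kappa(\sup|g|+\operatorname{Var}g)\big).
\end{equation}

Let $\cE$ and $\cB$ be any finite numbers such that $\e\cB\le\cE$ and
\begin{equation}\label{e:EB}
\cE\ge\kappa+\log n+\bE\,U(0)+\frac1T\EE\sum_{\tau_j\le T}\tilde\Lambda_j,\qquad
\cB\ge\frac1T\EE\Big[I(T)+\sum_{\tau_j\le T}(|w_j-w|\wedge1)\Big].
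\end{equation}
Put $\cE_z=\cE+z\cB$. The estimates below hold for all large $N$, and for all $T$ beyond a threshold that depends on $N$ and the initial state.

We write $F=\cO(A_1,A_2)$ if $|F|\le F_1+F_2$ with $\|F_1\|_4\le CA_1$ and $\|F_2\|_1\le CA_2$. Such bounds can be added, integrated over a parameter, and convolved over past times. Suppose that for each $t$ the variable $F(t)$ is the terminal value of a continuous martingale started at $0$, with total quadratic variation $\qv F(t)$. Stopping it when the quadratic variation reaches $A_1$ shows that
\begin{equation}\label{e:split}
\bE(\qv F-A_1)^+\le A_2\quad\Longrightarrow\quad F=\cO(\sqrt{A_1},\sqrt{A_2}).
\end{equation}

The first estimate compares the stands with the diffusion reflected at $y$. It is proved in Appendix~\ref{a:glob}.

\begin{lem}\label{l:glob}
Uniformly in $z\in(0,3\rho]$, we have $u(z)=\cO(\sqrt n,\cE+\cB)$. Under $R^*$, for each $d>0$ and all large $k$, we have $\PP(D_k>d)\le C_dn^{-2}$.
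\end{lem}

We refine this near depth $0$. Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,2\rho]$ and to $0$ beyond $3\rho$, and put $\varpi(v)=\chi(v)\exp(-\int_0^v\beta)$. For a kernel $q(s,v)$ define
\[
\hat q(s,v)=e^{-s}\varpi(v)q(s,v)\one_{\{v>0\}},\qquad
\cM[q](t)=-\sum_i\int_0^t\hat q(t-s,Z^i(s))\,dB^i(s).
\]
Let $\varphi_s$ be the centered normal density with variance $s$, and let $f(s,v)=-\varphi_s'(v)$. For $x\in[\e,\rho]$ put
\[
q_x(s,v)=\frac1\e\int_{x-\e/2}^{x+\e/2}\big(\varphi_s(v-x')-\varphi_s(v+x')\big)dx',\qquad
\tilde u(t,x)=\frac1\e\int_{x-\e/2}^{x+\e/2}\varpi(v)u(t,v)\,dv .
\]
Gaussian bounds and Taylor's formula give, for $v\ge0$,
\begin{equation}\label{e:ker}
\begin{gathered}
0\le f\le Cs^{-1}e^{-v/\sqrt s},\qquad
0\le q_x\le C(s+\e^2)^{-1/2}e^{-v/x}\quad(s\le x^2),\\
|q_x-2xf|\le Cx^3s^{-2}e^{-v/\sqrt s}\quad(s\ge x^2).
\end{gathered}
\end{equation}
Since $q_x$ is a density of Brownian motion killed at $0$, we also have
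\begin{equation}\label{e:ker2}
\int_0^\infty q_x\,dv\le 1\wedge\frac{Cx}{\sqrt s},\qquad \int_0^\infty q_x\,ds\le2v,\qquad \int_0^\infty\tfrac12\partial_vq_x(s,0)\,ds=1 .
\end{equation}

\begin{lem}\label{l:loc}
Let $e_x=-\partial_s\hat q_x+\frac12\partial_v^2\hat q_x+\partial_v(\beta\hat q_x)$ for $v>0$, let $g_x(s)=\int\hat q_x(s,v)\,dv$, and put
\[
\cL_x(t)=\int_0^t\!\int_0^{3\rho}e_x(t-s,v)u(s,v)\,dv\,ds+\int_0^tg_x(t-s)\,dI(s).
\]
Then $\tilde u(x)=\cM[q_x]+\cL_x+\cR_x$, where $\|\cR_x\|_1\le C\cE$ and $\cL_x=\cO(x\sqrt n,x(\cE+\cB))$. For $s_1\le1$, the part of $\cL_x$ coming from $t-s\le s_1$ satisfies the same bound with an additional factor $\sqrt{s_1}$.
\end{lem}

\begin{proof}
Apply It\^o's formula in $s$ to
\[
\int_0^\infty\hat q_x(t-s,v)U(s,v)\,dv=\sum_i\int_{Z^i(s)^+}^\infty\hat q_x(t-s,v)\,dv .
\]
The summands are $C^1$ and piecewise $C^2$ in $Z^i$, because $\hat q_x(s,0)=0$. Their total drift is $\int e_xU\,dv+\frac12\partial_v\hat q_x(t-s,0+)U(s,0)$. By \eqref{e:Ubar}, $\int e_x\bar U\,dv=-\partial_s\int\hat q_x\bar U\,dv+ng_x$. Subtracting and using \eqref{e:timing}, we obtain the decomposition with
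\[
\cR_x(t)=\int_0^t\tfrac12\partial_v\hat q_x(t-s,0+)U(s,0)\,ds
+\sum_{\tau_j\le t}\int_{E_j}\hat q_x(t-\tau_j,v)\,dv
+O\big(Ne^{-t}+\kappa(1+\operatorname{Var}g_x)\big),
\]
where $E_j=[0,3\rho]\setminus[\zeta(y_j),\zeta(w_j)]$. Next,
\[
e_x=e^{-s}\big[(\varpi+\tfrac12\varpi''+(\beta\varpi)')q_x+(\varpi'+\beta\varpi)\partial_vq_x\big].
\]
The factor $\varpi'+\beta\varpi$ vanishes outside $[2\rho,3\rho]$, and $|\partial_vq_x|\le Cx$ on that interval. Hence
\[
\int|e_x|\,dv+g_x\le Cxs^{-1/2}e^{-s/2}.
\]
Together with Lemma~\ref{l:glob}, this proves the claims about $\cL_x$. Also $g_x'=-\int e_x\,dv-\frac12\partial_v\hat q_x(s,0+)$, so $\operatorname{Var}g_x\le C$. By \eqref{e:ker2} and \eqref{e:shape}, the integral over $t$ of the $j$th summand of $\cR_x$ is at most $C\int_{E_j}v\,dv\le C\tilde\Lambda_j$. Therefore $\|\cR_x\|_1\le C\cE$.
\end{proof}

For $z>0$ let $\Sigma_z=\sum_ie^{-(Z^i)^+/z}=\int_0^\infty U(v)z^{-1}e^{-v/z}dv$.

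\begin{lem}\label{l:apriori}
For $\eta\in(0,1]$ and $z\in(0,3\rho]$, we have $\bE(|u(z)|-\eta nz^2)^+\le C_\eta\cE_z$. For all $z>0$,
\begin{equation}\label{e:Sigma}
\bE(U(z)-Cnz^2)^++\bE(\Sigma_z-Cnz^2)^+\le C\cE_z .
\end{equation}
\end{lem}

\begin{proof}
Let $\Xi$ be the best constant in the first assertion when $\eta=1$. It is finite because $|u|\le N$. Since $U(z)\le N\le Cnz^2$ for $z>3\rho$, the bound \eqref{e:Sigma} holds with $2\Xi\cE_z$ on the right. By \eqref{e:ker},
\begin{align*}
\bE\,\cM[q_x]^2&\le C\int_0^{x^2}\frac{nx^2+\Xi\cE_x}{s+\e^2}\,ds+C\int_{x^2}^\infty e^{-2s}\frac{x^2}{s^2}\,(ns+\Xi\cE_{\sqrt s})\,ds\\
&\le Cnx^2\log n+C\,\Xi\,\cE_x\log(2nx^2).
\end{align*}
For $2\e\le z\le\rho/2$, the monotonicity of $U$ gives $|u(z)|\le C\max_\pm|\tilde u(z\pm\e/2)|+Cz\sqrt n$. Insert Lemma~\ref{l:loc}, and apply the inequality $(|F|-A)^+\le F^2/A$ to the sum of the terms that are controlled in $L^2$ or $L^4$. This yields
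\begin{equation}\label{e:self}
\bE(|u(z)|-\eta nz^2)^+\le C_\eta\cE_z\Big(1+\Xi\,\frac{\log(2nz^2)}{nz^2}\Big).
\end{equation}
For $\rho/2\le z\le3\rho$, the same bound follows from Lemma~\ref{l:glob}.

Fix a large constant $A$. For $z<A\e$ we have $|u(z)|\le|u(A\e)|+CA^2$, and also $\cE_{A\e}\le(1+A)\cE$. Using \eqref{e:self} only for $z\ge A\e$, we conclude that $\Xi\le C_A+C\,\Xi\,(\log A)/A$. Hence $\Xi\le C$, and both assertions follow.
\end{proof}

For $\e\le\ell\le\rho$, define the \emph{edge displacement} at scale $\ell$ by
\[
m_\ell=n^{-1}\cM\big[f\,\one_{\{s\ge\ell^2\}}\big].
\]
The next result shows that $U(x)$ is close to $nx^2+2nxm_\ell$. To first order, this is the stationary profile with its edge raised by $m_\ell$.

\begin{prop}\label{p:prof}
Let $\e\le d\le\ell\le\rho$ and $\omega(x)=(x+d)^{-1}(1+x/\ell)^{-4}$. Put $\cL_x=0$ for $x\notin[\e,\rho]$.

{\rm(i)} For each $\eta>0$ and all $N\ge N_\eta$,
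\[
\bE\Big(\Big|n\qv{m_\ell}-\frac1\pi\log\frac1\ell\Big|-\eta\log n\Big)^+\le\frac{C_\eta\cE_\ell}{n\ell^2}.
\]

{\rm(ii)} The integral $\int_0^\infty|U(x)-nx^2-2nxm_\ell-\cL_x|\,\omega(x)\,dx$ is at most
\[
Cn\ell^3+\cO\Big(\ell\sqrt{n\log(2n\ell^2)},\ \sqrt{\cE\cE_\ell}\,\log(2\ell/d)+\ell\cE_\ell\Big).
\]
\end{prop}

\begin{proof}
(i) With $\psi_s=\hat f(s,\cdot)^2$,
\[
n^2\qv{m_\ell}(t)=\int_{\ell^2}^t\Big(\int\psi_s\bar U'\,dv-\int\psi_s'(v)u(t-s,v)\,dv\Big)ds .
\]
We have $\int_0^\infty2vf(s,v)^2dv=1/(2\pi s)$. By \eqref{e:Ubar}, the first inner integral is therefore $ne^{-2s}(1+O(\sqrt s))/(2\pi s)$. For $t\ge1$ it contributes $\frac n\pi\log\frac1\ell+O(n)$, and the times $t<1$ are negligible for large $T$. Moreover $|\psi_s'|\le Ce^{-s}s^{-5/2}e^{-v/\sqrt s}$, so
\[
\int_{\ell^2}^\infty\!\!\int|\psi_s'|\,nv^2\,dv\,ds\le Cn\log n,\qquad
\int_{\ell^2}^\infty\!\!\int|\psi_s'|\,\cE_v\,dv\,ds\le C\cE_\ell/\ell^2 .
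\]
Now apply Lemma~\ref{l:apriori} with a small multiple of $\eta$.

(ii) Note that $\int\omega\le C\log(2\ell/d)$, that $\int x^k\omega\le C\ell^k$ for $k=1,2,3$, and that $|\omega'|\le5\omega/(x+d)$. For $x\in[\e,\rho]$, Lemma~\ref{l:loc} bounds the absolute value in the integrand by
\[
[U(x+\e)-U(x-\e)]+C(xU(2x)+nx^3+1)+|\cR_x|+|\cM[q_x]-2nxm_\ell|.
\]
The first term integrates to at most $C\e\sum_i\omega((Z^i)^+)=C\e\int U|\omega'|$. By \eqref{e:Sigma} and $\e\cB\le\cE$, this is $\cO(\ell\sqrt n,\cE\log(2\ell/d))$. The next two terms contribute $Cn\ell^3+\cO(0,\ell\cE_\ell+\cE\log(2\ell/d))$.

The last term is a martingale whose kernel is bounded in absolute value by
\[
q_x\one_{\{s\le x^2\}}+|q_x-2xf|\one_{\{s>x^2\}}+2xf\one_{\{s\text{ lies between }x^2\text{ and }\ell^2\}}.
\]
By \eqref{e:ker} and \eqref{e:Sigma}, it satisfies the hypothesis of \eqref{e:split} with
\[
A_1=Cnx^2\big(\log(2nx^2)+|\log(x/\ell)|\big),\qquad
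A_2=C\cE_x(\log n+x^2/\ell^2)\le C\cE\cE_\ell(1+x/\ell)^3 .
\]
Integrating $\sqrt{A_1}$ and $\sqrt{A_2}$ against $\omega$ gives the stated bound.

For $x<\e$, the absolute value is at most $U(\e)+2+nm_\ell^2$. For $x>\rho$, it is at most $Cnx^3+nm_\ell^2$. These ranges are covered because $\bE\,U(\e)+\bE\,nm_\ell^2\le C\cE$, by \eqref{e:Sigma} and part (i).
\end{proof}

\section{The Lower Bound}\label{s:lower}

\begin{prop}\label{p:lower}
As $N\to\infty$, $\ \inf_R\Loss(R)\ge(1-o(1))\frac{\Theta}{2\pi}\log N$.
\end{prop}

\begin{proof}
It is enough to consider a sequence of policies with $\Loss(R)\le\Theta\log n$. For each of them, choose $T$ so large that the estimates of Section~\ref{s:fluct} hold and that the two bounds in Proposition~\ref{p:loss}(i) hold at this $T$ up to an error $1$. Put $\delta=\sqrt{(\log n)/n}$.

\emph{Step 1: the choice of $\cE$ and $\cB$.}
By \eqref{e:shape}, $|w_j-w|\wedge1\le C\sqrt{\Lambda_j}\le C(\delta+\Lambda_j/\delta)$. To bound the unused capacity, define $\hat\xi$ by $\hat\xi'(x)=\xi'(x)\min\{1,(1-(x-y)/\delta)^+\}$. It is bounded above, and $\cA\hat\xi\ge1-C\delta^{-1}\one_{(y,b)}$. Again by \eqref{e:shape},
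\[
\hat\xi(y_j)-\hat\xi(w_j)\le L+C(\delta+\Lambda_j/\delta).
\]
For large $T$, It\^o's formula gives $L\,\EE\,\cC(T)\ge NT-CT(n\delta+\delta^{-1}\log n)$. Hence $\EE I(T)\le CTn\delta$. We may thus take
\[
\cE=C(\kappa+\log n)=n^{o(1)},\qquad \cB=Cn\delta,\qquad d=\ell=\cE/\sqrt n .
\]
Then $n\ell\delta=\cE\sqrt{\log n}$ and $\cE_\ell\le C\cE\sqrt{\log n}$. The bound in Proposition~\ref{p:prof}(ii) is $o(n\ell\delta)$ in $L^1(\bP)$. Since $\ell^{-1}e^{-x/\ell}\le C\omega(x)$,
\begin{equation}\label{e:past}
\Sigma_\ell=2n\ell^2+2n\ell\,m_\ell+\int_0^\infty\cL_x\,\ell^{-1}e^{-x/\ell}dx+o(n\ell\delta)\quad\text{in }L^1(\bP).
\end{equation}

\emph{Step 2: $\Sigma_\ell$ predicts the levels of the coming cuts.}
Define $\psi(z)=\chi(z)e^{-z/\ell}$ for $z\ge0$, $\psi(z)=1-z/\ell-z^2/(2\ell^2)$ on $[-\ell,0]$, and $\psi=3/2$ below $-\ell$. With $\theta=1/(2\ell^2)$,
\[
|\tfrac12\psi''+\beta\psi'-\theta\psi|\le C\theta\big(\one_{\{z<0\}}+\ell e^{-z^+/\ell}\big).
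\]
Apply It\^o's formula to $e^{-\theta(s-t)}\sum_i\psi(Z^i(s))$ on $[t,T]$. Use \eqref{e:Sigma}, the bound $|\sum_i\psi(Z^i)-\Sigma_\ell|\le U(0)+1$, and the bound $\psi(\zeta(w_j))\le C(|w_j-w|\wedge1)$. Since $n\ell^3$, $\ell\cE_\ell$ and $\cB/\theta$ tend to zero,
\[
\Sigma_\ell(t)=\EE\Big[\sum_{t<\tau_j\le T}e^{-\theta(\tau_j-t)}\psi(\zeta(y_j))\,\Big|\,\F_t\Big]+O(\cE)\quad\text{in }L^1(\bP).
\]
Because $d\cC=n\,dt-dI+dQ$, the weights $e^{-\theta(\tau_j-t)}$ add up to at most $n/\theta+\kappa$, and to $n/\theta+O(\cE)$ in $L^1(\bP)$. Put
\[
\Delta_j=\ell\,\big(\psi(\zeta(y_j))-1\big),\qquad
\bar\Delta(t)=\frac\theta n\EE\Big[\sum_{t<\tau_j\le T}e^{-\theta(\tau_j-t)}\Delta_j\,\Big|\,\F_t\Big].
\]
We have shown that
\begin{equation}\label{e:future}
\Sigma_\ell=2n\ell^2+2n\ell\,\bar\Delta+o(n\ell\delta)\quad\text{in }L^1(\bP).
\end{equation}

Note that $|\Delta_j|\le|\zeta(y_j)|\wedge\ell$. If $y_j\le w$ or $w_j\ge y$, then $\Lambda_j\ge\hat K$. Otherwise $\triangle_j$ contains the open interval between $y$ and $y_j$. In either case \eqref{e:shape} gives $\Lambda_j\ge(\Theta-o(1))\Delta_j^2$. By the Cauchy--Schwarz inequality and $\theta\kappa/n\to0$,
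\begin{equation}\label{e:CS}
\Theta\,n\,\bE\bar\Delta^2\le(1+o(1))\frac1T\EE\sum_{\tau_j\le T}\Lambda_j\le(1+o(1))(\Loss(R)+1).
\end{equation}

\emph{Step 3: the recent noise cannot be offset.}
Let $s_1=1/\log n$ and $m'=m_\ell-m_{\sqrt{s_1}}$. By Lemma~\ref{l:loc}, the part of $\cL_x$ coming from $[t-s_1,t]$ has $L^1$ norm $o(xn\delta)$. The rest of $\cL_x(t)$ is $\F_{t-s_1}$-measurable, and so is $m_{\sqrt{s_1}}(t)$. Comparing \eqref{e:past} with \eqref{e:future} gives
\[
\bar\Delta(t)=Y(t)+m'(t)+o(\delta)\quad\text{in }L^1(\bP),
\]
where $Y(t)$ is $\F_{t-s_1}$-measurable. The variable $m'(t)$ is a stochastic integral over $[t-s_1,t]$. Proposition~\ref{p:prof}(i), applied at the scales $\ell$ and $\sqrt{s_1}$, shows that $\qv{m'}/\delta^2\to1/(2\pi)$ in $\bP$-probability.

By the Dambis--Dubins--Schwarz theorem, $m'(t)/\delta$ therefore equals $\mathcal G$ plus an error that vanishes in $\bP$-probability. Here $\mathcal G$ is centered normal with variance $1/(2\pi)$ and is independent of $\F_{t-s_1}$. For each $A>0$,
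\[
\liminf_{N\to\infty}\bE\big[(\bar\Delta/\delta)^2\wedge A\big]\ge\inf_{x\in\mathbb R}\EE\big[(x+\mathcal G)^2\wedge A\big]=\EE[\mathcal G^2\wedge A].
\]
Letting $A\to\infty$ gives $n\bE\bar\Delta^2\ge(1-o(1))(\log n)/(2\pi)$. Now use \eqref{e:CS}.
\end{proof}

\section{The Largest-First Policy}\label{s:upper}

In this section the policy is $R^*$. In \eqref{e:EB} we may take $\kappa=1$ and
\begin{equation}\label{e:ELF}
\cE=\cB=C(\log n+\cE_++\cE_-).
\end{equation}
Indeed $w_j=w$, a slot is skipped only if $D_k\ge\zeta(w)$, and a used slot has $\tilde\Lambda_j\le C(D_k^+\wedge1)^2$. At this point we know only that $\cE\le CN$. We shall bound $\cE_\pm$ by the desired main term plus a small multiple of $\cE$.

\subsection{Comparison with Independent Particles}

Fix a time $t_0$ and a level $y'>w$. Consider particles that start from the points $X^i(t_0)$, move independently according to \eqref{e:sde} given $\F_{t_0}$, and are absorbed on entering $[y',b)$. Let $V(t,z)$ be the number of live particles of depth less than $z$. Let $\cN$ be the counting measure of the absorption times.

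\begin{lem}\label{l:couple}
{\rm(i)} Add a new particle at $w$ at every slot after $t_0$. Optionally, declare all the initial particles absorbed at $t_0$. There is a coupling such that, for $t>t_0$ and all $z$,
\[
U(t,z)\le V(t,z)+Q_1(t),\qquad Q_1(t)=1+\sup_{t_0\le s\le t}\big(\cN[s,t]-n(t-s)\big).
\]
{\rm(ii)} Without added particles, there is a coupling such that, for each $t>t_0$, almost surely,
\[
U(t-,z)\ge V(t,z)-Q_2(t),\qquad Q_2(t)=1+\sup_{t_0\le s\le t}\big(n(t-s)-\cN(s,t]\big).
\]
\end{lem}

\begin{proof}
We keep a partial matching between stands and live particles. Initially each live particle is matched with the stand from which it starts. Partners use the same Brownian increments, so their order is preserved between cuts. Unmatched particles use additional independent Brownian motions. The matching is adapted and one-to-one, so by L\'evy's characterization the particles are driven by independent Brownian motions.

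(i) We keep every matched stand at or below its partner. At a slot, match the selected stand with the new particle. If it had a partner, give that partner to an unmatched stand, if there is one. This is allowed because the selected stand was the largest. The number of unmatched stands thus rises by at most one at an absorption, and it falls by one at every slot at which it is positive. Counting from the last time it was zero shows that it is at most $Q_1(t)$.

(ii) We keep every matched particle at or below its partner. At a cut, the partner of the cut stand becomes unmatched. When a matched particle is absorbed, its stand is at or above $y'$, and hence above all live particles. Give this stand to an unmatched particle, if there is one. The number of unmatched particles rises by at most one at a slot, and it falls by one at every absorption at which it is positive. It is therefore at most $Q_2(t)$.
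\end{proof}

\begin{lem}\label{l:far}
For each small $d>0$, all large $N$ and all $t\ge C_d$, we have $\EE\,U(t,-d)\le C_d$ and $\PP(U(t,0)>nd^2)\le C_dn^{-2}$.
\end{lem}

\begin{proof}
Fix $y'>y$. Constants in this proof may depend on $y'$. Let $\tau$ be the passage time of \eqref{e:sde} from $w$ to $y'$. Since $\EE\tau>L$, there is $T_0$ with $\EE(\tau\wedge T_0)>L$. Also $\PP(\tau>T_0)>0$. Apply Lemma~\ref{l:couple}(i) with $t_0=t-T_0$, declaring all initial particles absorbed. Each $\cN[s,t]$ is a sum of independent indicators, and
\begin{align*}
\EE\,\cN[s,t]&\le\PP(\tau\le T_0)\,(n(t-s)+1)\qquad\text{for }s>t_0,\\
\EE\,\cN[t_0,t]&\le N+n\EE(T_0-\tau)^++1=nT_0-n\big(\EE(\tau\wedge T_0)-L\big)+1 .
\end{align*}
In both cases the mean is at most $(1-1/C)n(t-s)+1$. Chernoff's bound, summed over a grid of values of $s$ with mesh $1/n$, gives $\PP(Q_1(t)>k)\le Ce^{-k/C}$. Taking $\zeta(y')=-d$ proves the first claim.

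Next, $V(t,0)$ is a sum of independent indicators. Comparing a Riemann sum with its integral, we see that its mean is at most
\[
n\,\EE_w\int_0^\tau\one_{\{X(s)>y\}}ds+o(n)=n\int_y^{y'}S[v,y']\,dM(v)+o(n).
\]
If $y'$ is close enough to $y$, this is below $nd^2/4$. Chernoff's bound proves the second claim.
\end{proof}

\subsection{The Upper Bound}

Fix $\eta\in(0,1/4)$ and a large constant $A$. For $A\e\le d\le1/A$ put
\[
\alpha=nd^2,\qquad H=\min\{\alpha,1/d\}^{1/5},\qquad \ell=Hd .
\]
Then $H\ge A^{1/5}$, $\ell\le H^{-4}$ and $n\ell^3\le\alpha H^{-2}$. With $\omega$ as in Proposition~\ref{p:prof}, call a time $t$ \emph{good} if
\begin{equation}\label{e:good}
|m_\ell(t)|\le H^{1/2}d\qquad\text{and}\qquad\int_0^\infty|U(t,x)-nx^2-2nxm_\ell(t)|\,\omega(x)\,dx\le H^{1/2}\alpha .
\end{equation}

\begin{lem}\label{l:step}
Let $A\ge A_\eta$ and $s_0\in[\ell^2,2\ell^2]$. On the event that $t$ is good:
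\begin{enumerate}
\item[{\rm(i)}] if $m_\ell(t)\le(1-2\eta)d$, then $\PP(U(t+s_0,0)>\alpha\mid\F_t)\le\alpha^{-2}$;
\item[{\rm(ii)}] if $m_\ell(t)\ge-(1-2\eta)d$, then $\PP(U((t+s_0)-,d)=0\mid\F_t)\le\alpha^{-2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Upper signs refer to (i) and lower signs to (ii). Use the corresponding part of Lemma~\ref{l:couple}, with $t_0=t$ and with absorption at depth $-d'$, where $d'=\pm(1-\eta)d$. Put $g=d'-m_\ell(t)$, so that $\pm g\ge\eta d$ and $|g|\le2H^{1/2}d$. In terms of the distance $v>0$ to the absorbing level,
\begin{equation}\label{e:D}
U(t,v-d')=nv^2-2ngv+\cD(v),\qquad \int_0^\infty|\cD|\,\omega\,dv\le CH^{2/3}\alpha .
\end{equation}
This follows from \eqref{e:good}. Indeed, the two polynomials differ by the constant $nd'(d'-2m_\ell)=O(H^{1/2}\alpha)$, and $\int\omega\le C\log(2H)$. A shift by $d'$ changes $\omega$ by a bounded factor. For $v\le d'$ we use $U(t,0)\le d^{-1}\int_0^dU(t,x)\,dx\le CH^{1/2}\alpha$.

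\emph{Step 1: Brownian absorptions.}
Suppose first that the depths of the particles are Brownian motions and that no particles are added. The mean number absorbed by time $t+s$ is then
\[
\Pi(s)=\int_0^\infty2\varphi_s(v)U(t,v-d')\,dv=ns-2ng\sqrt{2s/\pi}+2\int_0^\infty\cD\varphi_s\,dv .
\]
For $d^2\le s\le s_0$ we have $\varphi_s+s|\partial_s\varphi_s|\le C\omega$. Hence $|\varphi_{s_0}-\varphi_s|\le C\omega\,(\sqrt{s_0}-\sqrt s)/\ell$, and \eqref{e:D} gives
\begin{equation}\label{e:sign}
\Pi(s_0)-\Pi(s)-n(s_0-s)=-2\sqrt{2/\pi}\;n(\sqrt{s_0}-\sqrt s)\big(g+O(H^{-1/3}d)\big).
\end{equation}
For large $A$, this has the sign of $-g$. At $s=d^2$ its size is at least $\eta H\alpha/C$. Since $\Pi(d^2)+nd^2=O(H^{2/3}\alpha)$, the left side keeps the same sign for all $s<d^2$. This includes $s=0-$, with $\Pi(0-)=0$. Note also that $\Pi(s_0)\le CH^2\alpha$.

\emph{Step 2: Brownian survivors.}
Let $d''=(1-\eta)d$ in (i) and $d''=\eta d$ in (ii). The required count, $V(t+s_0,0)$ or $V(t+s_0,d)$, is the number of live particles within distance $d''$ of the absorbing level. A particle started at distance $v$ is counted with probability
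\[
\psi(v)=\int_0^{d''}\big(\varphi_{s_0}(v-v')-\varphi_{s_0}(v+v')\big)dv'.
\]
We have $\psi(0)=0$, $\int_0^\infty2v\psi\,dv=(d'')^2$ and $|\psi'|\le CH^{-2}\omega$. By \eqref{e:D}, the mean count is
\[
-\int_0^\infty\psi'(v)U(t,v-d')\,dv=n(d'')^2+O(H^{-1/2}\alpha).
\]

\emph{Step 3: the drift.}
Each event counted above depends on one path up to its absorption, and it requires that path to visit a depth at most $d$ within time $s_0$. For an initial depth $z>\rho$, and for an added particle, its probability is $O(e^{-1/(C\ell^2)})=O(\ell^3)$, with or without drift.

For $z\le\rho$, we may replace $\beta$ by a bounded function that agrees with it on $[-\rho,2\rho]$, at the same cost. The Girsanov density is then within $C\ell$ of $1$ in $L^2$. By the Cauchy--Schwarz inequality and the Gaussian tail bound, the probability differs from the Brownian one by at most $C\ell e^{-z^+/\ell}+C\ell^3$. By \eqref{e:good}, $\Sigma_\ell(t)\le Cn\ell^2$. All the means in Steps 1 and 2 therefore change by $O(n\ell^3)=O(\alpha H^{-2})$.

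\emph{Step 4: concentration.}
The suprema defining $Q_1$ and $Q_2$ may be taken over a grid of mesh $1/n$, with an error of at most $1$. We are left with $O(H^2\alpha)$ sums of independent indicators, each with mean $O(H^2\alpha)$. By Bernstein's inequality, they are all within $\eta^2\alpha/8$ of their means, except on an event of probability at most
\[
CH^2\alpha\exp\big(-\eta^4\alpha/(CH^2)\big)\le\alpha^{-2}.
\]
Here we used $H^2\le\alpha^{2/5}$ and $\alpha\ge A^2$. Outside this event, Lemma~\ref{l:couple} and the sign in \eqref{e:sign} give, respectively,
\begin{align*}
U(t+s_0,0)&\le\big((1-\eta)^2+\eta^2/4+CH^{-1/2}\big)\alpha+2\le\alpha,\\
U((t+s_0)-,d)&\ge\big(\eta^2-\eta^2/4-CH^{-1/2}\big)\alpha-2>0.\qedhere
\end{align*}
\end{proof}

\begin{prop}\label{p:upper}
As $N\to\infty$, $\ \limsup_{T\to\infty}\cE_\pm\le(1+o(1))\dfrac{\log N}{4\pi}$.
\end{prop}

\begin{proof}
Fix $\eta$ and then $A$. Take $N$ large, and then $T$ large. With $d=\sqrt{\alpha/n}$, put
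\[
P_+(\alpha)=\bP(U(0)>\alpha),\qquad P_-(\alpha)=\frac1{nT}\sum_{t_k\le T}\PP(D_k>d).
\]
Then $\cE_+=\int_0^NP_+\,d\alpha$ and $\cE_-=\int_0^nP_-\,d\alpha$. The range $\alpha\le A^2$ contributes at most $A^2$. By Lemmas~\ref{l:glob} and~\ref{l:far}, the range $d\ge1/A$ contributes at most $1$.

In the remaining range we use Lemma~\ref{l:step}. For $P_+$ take $s_0=\ell^2$. For $P_-$ take $s_0=t_k-t$, and average over $t\in[t_k-\ell^2-1/n,\,t_k-\ell^2]$. These intervals do not overlap, so
\[
P_\pm(\alpha)\le\bP\big(\pm m_\ell>(1-2\eta)d\big)+\bP(t\text{ is not good})+\alpha^{-2}+C/T.
\]

Apply Proposition~\ref{p:prof}(ii), the bound on $\cL_x$ in Lemma~\ref{l:loc}, and Markov's inequality. The second requirement in \eqref{e:good} fails with $\bP$-probability at most
\[
C\,\frac{H^2\log^2\alpha}{\alpha^2}+C\,\frac{\cE\log(2H)}{H^{1/2}\alpha}\le C\alpha^{-3/2}+\frac{C\cE}{H^{1/3}\alpha}.
\]

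Let $v_\ell=\frac1\pi\log\frac1\ell\le\frac1{2\pi}\log n$. By Proposition~\ref{p:prof}(i), $|n\qv{m_\ell}-v_\ell|\le2\eta^4\log n$ outside an event of probability $C_\eta\cE/(H^2\alpha)$. Write $\sqrt n\,m_\ell$ as a Brownian motion evaluated at time $n\qv{m_\ell}$. The probability that this Brownian motion moves by more than $\eta\sqrt\alpha$ within time $2\eta^4\log n$ on either side of $v_\ell$ is at most $4e^{-\alpha/(4\eta^2\log n)}$. If $H\ge\eta^{-2}$, the same bound holds for the probability that its absolute value exceeds $\sqrt{H\alpha}$ before time $\log n$. With $\mathcal G$ centered normal of variance $1/(2\pi)$, we obtain
\[
P_\pm(\alpha)\le\PP\big(\mathcal G\sqrt{\log n}>(1-3\eta)\sqrt\alpha\big)+8e^{-\alpha/(4\eta^2\log n)}+C\alpha^{-3/2}+\frac{C_\eta\cE}{H^{1/3}\alpha}.
\]
Since $H^{-1/3}\le\alpha^{-1/15}+d^{1/15}$, the integral of $H^{-1/3}\alpha^{-1}$ over this range is at most $CA^{-1/15}$. Therefore
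\[
\cE_\pm\le\Big(\frac1{4\pi(1-3\eta)^2}+32\eta^2\Big)\log n+A^2+C+C_\eta A^{-1/15}\cE .
\]
Choose $A$ so large that $C_\eta A^{-1/15}\le\eta$. For small $\eta$, \eqref{e:ELF} then gives $\cE\le C\log n$ for large $N$. Substitute this bound and let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Proposition~\ref{p:loss}(ii) and Lemmas~\ref{l:glob} and~\ref{l:far} give, for each $\eta>0$ and all large $N$,
\[
\Loss(R^*)\le(\Theta+\eta)\Big(\limsup_{T\to\infty}\cE_++\limsup_{T\to\infty}\cE_-\Big)+C_\eta .
\]
Proposition~\ref{p:upper} yields $\Loss(R^*)\le(1+o(1))\frac{\Theta}{2\pi}\log N$, and Proposition~\ref{p:lower} is the matching lower bound. It follows that both bounds in Proposition~\ref{p:upper} are asymptotic equalities. For $\cE_+$, this is the last assertion of the theorem.
\end{proof}

\section{Conclusions and Remarks}\label{s:concl}

Under Conditions~\ref{c:model} and~\ref{c:bind}, the first two terms in the value of the $N$-stand problem are determined by one-dimensional data. The impulse problem supplies $\bar F$, and the singular problem supplies the coefficient $h(y)-r(y)$. Adapting the times of the cuts, varying the reset levels or using bursts of $N^{o(1)}$ cuts improves on the largest-first rule by at most $o(\log N)$. To leading order, half of the loss of that rule comes from stands waiting above $y$, and half from stands cut below $y$.

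The theorem does not cover spare capacity, a reset level at an entrance boundary, bursts of polynomial size, or stands of different types. In the last case Lemma~\ref{l:couple} is no longer available, and it would be interesting to know whether Whittle's index remains optimal to second order.

\appendix
\section{Technical Proofs}

\subsection{Admissibility of the Largest-First Policy}\label{a:adm}

Only transversality needs proof. Let $\chi_0$ be a smooth cutoff, equal to $1$ near $a$ and to $0$ on $[w,b)$. For $a'$ near $a$, put $V_0(x)=\int_x^b\chi_0(v)M(v\wedge a')\,dS(v)$. Then $\cA V_0\le CM(a')$ and $\xi^-\le V_0+C_{a'}$. The cuts of $R^*$ do not change $V_0(X^i)$. Hence
\[
\EE\,\xi^-(X^i(T\wedge\varrho_k^i))\le V_0(X^i(0))+C_{a'}+CM(a')T.
\]
Divide by $T$, let $T\to\infty$, and then let $a'\downarrow a$. \qed

\subsection{Proof of Lemma~\ref{l:glob}}\label{a:glob}

Let $x$ have depth $z$, and let $\bar X$ be the diffusion \eqref{e:sde} reflected downwards at $y$. Put
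\[
\phi(s,v)=\PP_{v\wedge y}(\bar X(s)>x),\qquad g(s)=\phi(s,y)-\phi(s,w).
\]
The function $\phi$ is nondecreasing in $v$. By the Markov property, $\phi(s,y)$ is therefore nonincreasing in $s$. The process $\bar X$ is positive recurrent, so its law converges in total variation. Thus $\phi(s,v)\to\phi_\infty:=M[x,y]/M(y)$, uniformly in $x$.

Integrate $\partial_s\phi=\frac d{dM}\frac{d\phi}{dS}$ over $[0,t]\times[v,y]$, using the Neumann condition at $y$. For $v<y$,
\[
\int_0^t\partial_v\phi\,ds=S'(v)\int_v^y(\one_{(x,y]}-\phi(t,\cdot))\,dM
\ \nearrow\ \Gamma(v):=S'(v)\frac{M(x\wedge v)\,M[x\vee v,y]}{M(y)}
\]
as $t\to\infty$. In particular $\Gamma(v)\le C((y-v)\wedge1)\,\xi'(v)$, and
\[
\int_0^\infty g\,ds=\int_w^y\Gamma\,dv=L\big(\phi_\infty-\nu(x,y]\big),
\]
with convergence uniform in $x$. Hence $\bar U(z)=N\phi_\infty-n\int_0^\infty g\,ds$.

We claim that $\operatorname{Var}g\le C$. Only $\phi(\cdot,w)$ needs attention. For $s\le1$, interior parabolic estimates bound $\partial_s\phi(s,w)$, because $\phi(0,\cdot)$ vanishes on a fixed neighborhood of $w$. Let $P_s$ be the self-adjoint semigroup of $\bar X$ on $L^2(M)$, and let $\mathsf p_s$ be its density. For $s\ge1$ we have $\phi(s,w)=(\mathsf p_1(w,\cdot),P_{s-1}\one_{(x,y]})_{L^2(M)}$. By the spectral theorem, its total variation is at most the product of the two norms, and hence at most $(\mathsf p_2(w,w)M(y))^{1/2}$.

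Apply It\^o's formula to $\phi(t-s,X^i(s))$ for $s<t$, and let $\cM^i$ be the martingale part. The process takes values in $[0,1]$. Its drift is $\one_{\{X^i>y\}}|\partial_s\phi|(t-s,y)$, which has integral at most $1$, and its jumps are nonpositive. Thus $\cM^i$ never falls more than $2$ below its running maximum. Its quadratic variation is therefore bounded by the first time at which a Brownian motion does so, and this time has all moments. The $\cM^i$ are orthogonal, so the Burkholder--Davis--Gundy inequality gives $\EE\,\cM^4\le CN^2$ for the sum $\cM$ of their terminal values.

Summing over $i$ and letting $s\uparrow t$, we obtain $\bP$-almost surely
\begin{align*}
u(t,z)={}&\cM+\int_0^tU(s,0)\,|\partial_s\phi|(t-s,y)\,ds+\int_{[0,t]}g(t-s)\,(n\,ds-d\cC(s))\\
&+\sum_{\tau_j\le t}\big[g-\phi(\cdot,y_j)+\phi(\cdot,w_j)\big](t-\tau_j)+o(1).
\end{align*}
The last term is deterministic and vanishes as $t\to\infty$, uniformly in $z$. By \eqref{e:timing}, the two integrals have $L^1(\bP)$ norm at most $C(\cE+\cB)$. The integral over $t$ of the absolute value of the $j$th summand is at most
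\[
\int_{\triangle_j\cap(a,y]}\Gamma\,dv\le C\tilde\Lambda_j+C(|w_j-w|\wedge1).
\]
To see this, use \eqref{e:shape} outside a small fixed neighborhood of $w$. Inside that neighborhood, $\triangle_j$ has length at most $|w_j-w|$ unless $y_j\le(w+y)/2$, in which case $\tilde\Lambda_j\ge1/C$. This proves the first assertion.

Under $R^*$, the law of $X^i(t_k-)$ has no atoms, so the identity also holds at $t_k-$. Since $w_j=w$, every summand is nonnegative. By \eqref{e:timing} and $g\ge0$, it follows that $u(t_k-,z)\ge\cM-C$ for large $k$. We may assume $d\le3\rho$ and take $z=d$. The event $D_k>d$ then forces $\cM\le C-\bar U(d)$, which has probability at most $C_dn^{-2}$. \qed

\end{document}
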